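# Mixed-Integer Reformulations of Pessimistic Bilevel Infima: A Trichotomy for Semialgebraic Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which followers allow a pessimistic bilevel infimum to be written as the attained minimum of a mixed-integer linear problem (MILP). The leader has a polytope of decisions and a bilinear objective. It faces one linear follower and any number of independent followers of a fixed semialgebraic type with compact feasible sets and leader-dependent linear costs. The type may be nonconvex or mixed-integer, and its constraints may depend on the leader. Assuming nonempty follower solution sets, a finite infimum, and data in a number field determined by the type, we show that the answer depends only on the least degree of an optimal response that is polynomial on finitely many polyhedral pieces. For degree at most one, a polynomial-size MILP attains the infimum. For degree two, a polynomial-size mixed-integer semidefinite problem does. Both yield explicit near-optimal leader decisions. For every other type, deciding whether the infimum is strictly below a threshold is $\exists\mathbb R$-complete. Beyond degree one, MILPs with coefficients in a fixed number field cannot attain all the infima, whatever their size.

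*2020 Mathematics Subject Classification.* 90C11, 90C22, 90C60, 91A65.

*Key words and phrases.* Pessimistic bilevel optimization, Single-level reformulations, Mixed-integer semidefinite optimization, Existential theory of the reals.

## 1. Introduction

In a pessimistic bilevel problem, a leader evaluates each decision by the least favorable optimal reaction of its followers (Wiesemann et al. 2013). The resulting cost can jump upward where a follower is indifferent, so its infimum need not be attained. Bucarey et al. (2026) recently showed that this is no obstacle to exact computation if the objectives are bilinear and the follower solves a linear problem (LP). They construct a polynomial-size MILP that attains the infimum and yields near-optimal leader decisions.

Many followers in the motivating applications do not solve an LP. Customers in pricing models have random valuations, budgets, or a choice between contracts, and their responses are often regularized (Jacquet et al. 2024). We therefore ask which followers admit such a reformulation.

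A *follower type* consists of sets $Y(r)\subseteq\mathbb R^{n_y}$ and functions $\psi(\cdot,r):Y(r)\to\mathbb R$ for $r\in\mathbb R^{n_r}$. For $p=(q,r)$ and $u\in\mathbb R^{n_y}$, its solution set and its pessimistic cost are

$$S(p):=\arg\min\{q^\top y+\psi(y,r): y\in Y(r)\},\qquad \pi(p,u):=\max_{y\in S(p)}u^\top y .$$

We consider the problem

$$V:=\inf_{x\in X}P(x),\qquad P(x):=P_0(x)+\sum_{i=1}^N\pi\big(p_i(x),u_i(x)\big), \tag{1}$$

where

$$P_0(x):=a^\top x+\sup_{y\in S_0(x)}u_0(x)^\top y,\qquad S_0(x):=\arg\min\{q_0(x)^\top y: Dy\ge h(x)\}.$$

The type is fixed. An instance consists of $X$, $N$, $a$, $D$, and arbitrary affine maps $h,q_0,u_0,p_i,u_i$. For $N=0$, this is the problem of Bucarey et al. (2026).

**Assumption 1.1.** The leader's domain $X$ is a nonempty polytope, $S_0(x)$ is nonempty on $X$, and $V$ is finite. Each $Y(r)$ is nonempty and compact, and each $\psi(\cdot,r)$ is lower semicontinuous. The graphs of $Y$ and $\psi$ are semialgebraic sets defined by polynomials with real algebraic coefficients.

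Finitely many hyperplanes partition the space into relatively open polyhedra, called the *faces* of their arrangement. A map is *piecewise polynomial of degree $\delta$* if it is a polynomial of degree at most $\delta$ on each face of some arrangement. It need not be continuous.

**Definition 1.2.** The *degree* of a type is the least $\delta$ for which $S$ has a piecewise polynomial selection of degree $\delta$. It is $\infty$ if there is no such selection.

Our main result is that this number decides which reformulations exist.

**Theorem 1.3.** *Fix a type of degree $\delta$. There is a real number field $\mathbb K$, depending only on the type, such that the following statements hold for instances with data in $\mathbb K$ under Assumption 1.1.*

*(a) If $\delta\le1$, one can construct in polynomial time an MILP over $\mathbb K$ that has an optimal solution of value $V$.*

*(b) If $\delta=2$, one can construct in polynomial time a mixed-integer semidefinite problem (MISDP) over $\mathbb K$ that has an optimal solution of value $V$.*

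*(c) If $3\le\delta\le\infty$, deciding whether $V<\theta$ for a given rational $\theta$ is $\exists\mathbb R$-complete.*

*(d) If $2\le\delta\le\infty$, no number field contains the values $V$ of all instances. Hence, there is no real number field over which every instance has an MILP, of any size, with attained optimal value $V$.*

*In (a) and (b), an optimal solution yields, for every $\eta>0$, an explicit $x\in X$ with $P(x)\le V+\eta$.*

The field $\mathbb K$ only accounts for irrational constants in the type. One can take $\mathbb K=\mathbb Q$ in (a) and (b) if the selection has rational coefficients and hyperplanes, and in (c) and (d) if $n_r=0$. Table 1 lists some types; see also Sections 3.1 and 4.4.

TABLE 1. Follower types and their classification

| Follower | Degree | Result |
|---|---|---|
| Linear or convex quadratic problem over a polytope | $\le1$ | MILP |
| Choice among two goods with uniform valuations | $2$ | MISDP, no MILP |
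| Choice among three goods with uniform valuations | $3$ | $\exists\mathbb R$-complete |
| Linear objective over a disk | $\infty$ | $\exists\mathbb R$-complete |
| One good and a budget constraint | $\infty$ | $\exists\mathbb R$-complete |
| Choice between a metered and a flat contract | $\infty$ | $\exists\mathbb R$-complete |

Part (d) needs no complexity assumption. The separation of (c) from (b) is conditional: a polynomial-time MISDP reformulation for one type of degree at least three would reduce all of $\exists\mathbb R$ to mixed-integer semidefinite optimization. The theorem concerns exact values. We do not classify approximability, although Section 4.4 gives a simple type for which approximation is also $\exists\mathbb R$-hard.

1.1. **Related Work.** The closest work is Bucarey et al. (2026). We take from it the treatment of the linear follower and the idea of adding a strict witness to a closed formulation. Nonlinear reformulations of pessimistic problems are studied by Zeng (2020), Stein and Zemkoho (2026), and Parra and Salas (2026). Perturbing the follower's objective against the leader goes back to Molodtsov (1976).

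Linear bilevel optimization is in NP (Buchheim 2023). The problem is $\Sigma_2^p$-complete for integer variables (Sugishita and Carvalho 2026) and, in the pessimistic case, for interacting followers (Aussel et al. 2026). Neither source of hardness is used here, since our nonlinear followers have fixed size and do not interact. Jeroslow and Lowe (1984) and Basu et al. (2021) characterize representable feasible sets. This is a different question from ours, since even the problem with $N=0$ has a nonlinear cost function.

The linearization of a quadratic objective by KKT conditions is used by Xia et al. (2020). Our semidefinite formulation builds on Ahmadi and Zhang (2022), who find second-order points of unconstrained cubics by semidefinite optimization. The linearized gradient equations and the Hessian inequality come from their work. We combine them with a choice of face and a linear objective to obtain global minima over polytopes. Irrational minimizers of cubics are discussed by Bienstock et al. (2023).

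Miltzow and Schmiermann (2021) prove that addition together with suitable curved constraints in two variables is $\exists\mathbb R$-hard. We use their idea of simulating polynomials by Taylor expansions at a small scale. Their theorems do not apply directly, since our leader has only linear constraints and our curves may have no rational points. Moreover, part (b) shows that a curved response can have an exact MISDP. Theorem 4.2 is similar in spirit to the result of Marker et al. (1992) that non-semilinear semialgebraic sets locally define multiplication. That result uses arbitrary first-order formulas, which are not available in (1).

1.2. **Additional Notation.** We write $\mathbf 1$ for the all-ones vector and $e_j$ for a unit vector. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over $\mathbb R$.

Elements of $\mathbb K$ are encoded as rational vectors in a fixed basis. A nonzero element of encoding length $L$ has absolute value between $2^{-O(L)}$ and $2^{O(L)}$. Thus, the usual bounds from Cramer's rule hold over $\mathbb K$.

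A hyperplane in $p$-space is *vertical* if its equation involves only $r$. A face of an arrangement is *full* if all hyperplanes of the arrangement that contain it are vertical. Full-dimensional faces are called *cells*.

## 2. A Single-Level MILP Formulation for Degree at Most One

We first show that, for any finite degree, $V$ is the minimum of one polynomial over a mixed-binary linear set. For degree at most one, this polynomial is quadratic and can be linearized.

2.1. **The Pessimistic Response.** Although the degree refers to a single selection, this selection determines the pessimistic cost.

**Lemma 2.1.** *Fix $r$.*

*(i) The map $S(\cdot,r)$ has a closed graph and is single-valued almost everywhere.*

*(ii) If $y_t\in S(q-tu,r)$ and $y_t\to\bar y$ as $t\searrow0$, then $\pi((q,r),u)=u^\top\bar y$.*

*(iii) If $y(\cdot)$ is continuous on an open set $U$ and $y(q)\in S(q,r)$ on $U$, then $S(q,r)=\{y(q)\}$ on $U$.*

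*Proof.* Closedness follows from compactness and lower semicontinuity. Every element of $S(q,r)$ is a supergradient at $q$ of the follower's optimal value. This value is finite and concave in $q$, hence differentiable almost everywhere. This proves (i).

For $y\in S(q,r)$, adding the optimality inequalities of $y$ and $y_t$ gives $u^\top y\le u^\top y_t$. Since $\bar y\in S(q,r)$ by (i), we obtain (ii). In (iii), part (ii) gives $\pi((q,r),u)=u^\top y(q)$ for all $u$, so $S(q,r)$ is a singleton. □

**Lemma 2.2.** *If the degree $\delta$ is finite, then the space of all $\xi=(p,u)$ is a finite union of sets*

$$\Gamma_j=\{\xi:A_j\xi=\alpha_j,\ B_j\xi>\beta_j\}$$

*such that $\pi(p,u)=u^\top y_j(p)$ on $\Gamma_j$ for a polynomial map $y_j$ of degree at most $\delta$.*

*Proof.* Take a piecewise polynomial selection. For each of its hyperplanes $\{\ell=0\}$, record the signs of $\ell(p)$ and of $\ell(q-u,r)-\ell(p)$. These signs determine the face that contains $(q-tu,r)$ for all small $t>0$. Apply Lemma 2.1(ii) to the polynomial of that face. □

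By Tarski's transfer principle, the selection can be chosen with real algebraic coefficients and hyperplanes. We let $\mathbb K$ contain them.

2.2. **A Mixed-Binary Polynomial Formulation.** Binary variables $s_k$ select the support of a dual solution of the linear follower. Binary variables $s_{ij}$ select the set $\Gamma_j$ used by follower $i$. Let $Q$ be the polytope of all $z=(x,y,\lambda,w,(\xi_{ij}),s)$, where $\xi_{ij}=(p_{ij},u_{ij})$, such that $x\in X$, $0\le s\le\mathbf 1$, and

$$D^\top\lambda=q_0(x),\quad D^\top w=u_0(x),\quad \|y\|_\infty\le M, \tag{2a}$$

$$0\le\lambda_k\le Ms_k,\quad -M\le w_k\le Ms_k,\quad 0\le D_ky-h_k(x)\le M(1-s_k), \tag{2b}$$

$$\textstyle\sum_js_{ij}=1,\quad \sum_j\xi_{ij}=(p_i(x),u_i(x)), \tag{2c}$$

$$\|\xi_{ij}\|_\infty\le Ms_{ij},\quad A_j\xi_{ij}=s_{ij}\alpha_j,\quad B_j\xi_{ij}\ge s_{ij}\beta_j \tag{2d}$$

for all $i,j,k$. Let the vector $\chi(z)$ collect the numbers $\lambda_k+1-s_k$ and the entries of $B_j\xi_{ij}-s_{ij}\beta_j+(1-s_{ij})\mathbf 1$. It is nonnegative on $Q$. The polynomial

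$$f(z):=a^\top x+h(x)^\top w+\sum_{i,j}u_{ij}^\top y_j(p_{ij})$$

has degree at most $\max\{2,\delta+1\}$. With a witness $\hat z$, the formulation reads

$$\min\{f(z):\ z,\hat z\in Q,\ \ s=\hat s\text{ binary},\ \ \chi(\hat z)\ge\omega\mathbf 1\}. \tag{3}$$

**Theorem 2.3.** *Let the degree be finite. One can compute $M$ and $\omega>0$ in polynomial time such that (3) has an optimal solution of value $V$. For every feasible solution and every $0<\tau\le1$, the point $z_\tau=(1-\tau)z+\tau\hat z$ satisfies*

$$x_\tau\in X,\qquad P(x_\tau)\le f(z_\tau)\le f(z)+\tau\kappa, \tag{4}$$

*where $\kappa$ is the sum of the absolute values of the nonconstant coefficients of $\tau\mapsto f(z_\tau)$.*

*Proof.* We first show that $P(x)\le f(z)$ if $z\in Q$, $s$ is binary, and $\chi(z)>0$. The support of $\lambda$ is then $I=\{k:s_k=1\}$. By complementary slackness,

$$S_0(x)=\{y':Dy'\ge h(x),\ D_Iy'=h_I(x)\}.$$

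Since $w_k\le0$ for $k\notin I$, every $y'\in S_0(x)$ satisfies $u_0(x)^\top y'=w^\top Dy'\le h(x)^\top w$. For each $i$, exactly one $s_{ij}$ equals one. For this $j$, we have $\xi_{ij}=(p_i(x),u_i(x))\in\Gamma_j$, and the other $\xi_{ij}$ vanish. Lemma 2.2 now gives $P(x)\le f(z)$.

Every $z_\tau$ has these three properties, which proves (4). Letting $\tau\searrow0$ shows that every feasible value of (3) is at least $V$.

Conversely, let $P(x)<\infty$. Choose an optimal primal-dual pair $(y,\lambda)$ of the linear follower, and let $s_k$ indicate the support of $\lambda$. Let $w$ solve the dual of $\max\{u_0(x)^\top y':y'\in S_0(x)\}$. The matrices of these LPs do not depend on $x$, and $X$ is bounded. By Cramer's rule, the solutions and slacks can therefore be chosen below a common bound $M$ that is computable in polynomial time. We also let $M$ bound all $(p_i(x),u_i(x))$. Selecting sets $\Gamma_j$ that contain these points gives $z\in Q$ with binary $s$, $\chi(z)>0$, and $f(z)=P(x)$.

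For this $s$, the LP $\max\{\omega'\le1:\chi(\hat z)\ge\omega'\mathbf 1,\ \hat z\in Q,\ \hat s=s\}$ has a positive value. By Cramer's rule, this value is at least a number $\omega>0$ that is independent of $s$ and computable in polynomial time. Thus, $z$ has a witness, and the value of (3) is at most $P(x)$. Hence, it equals $V$. It is attained because the feasible set is compact. □

At an optimal solution, $\tau=\min\{1,\eta/\kappa\}$ gives $P(x_\tau)\le V+\eta$. If $\kappa=0$, we take $\tau=1$.

2.3. **KKT Linearization.** We bring (3) into a standard form. Shift the variables to be nonnegative and add a slack to each inequality. Add one more slack so that all variables sum to a precomputed constant, and divide by this constant. We can then homogenize the equations and the objective with the factor $\mathbf 1^\top\zeta=1$. This gives

$$\min\{f(\zeta):\ \zeta\in\Delta,\ \ \zeta_k\zeta_l=0\text{ for }(k,l)\in\mathcal C\}, \tag{5}$$

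$$\Delta:=\{\zeta\in\mathbb R^n:\zeta\ge0,\ E\zeta=0,\ \mathbf 1^\top\zeta=1\}.$$

Here, $f$ is a form, and $\mathcal C$ pairs the slacks of the two bounds of each binary variable. We select a support by

$$\zeta\in\Delta,\quad \zeta\le b,\quad b\in\{0,1\}^n,\quad b_k+b_l\le1\ \text{ for }(k,l)\in\mathcal C, \tag{6}$$

and set

$$L_b:=\{v:Ev=0,\ \mathbf 1^\top v=0,\ v_k=0\text{ if }b_k=0\}.$$

Let $\zeta$ solve (5) and let $b$ indicate its support. Small steps from $\zeta$ along $L_b$ are feasible, so

$$\nabla f(\zeta)\in L_b^\perp,\qquad v^\top\nabla^2f(\zeta)v\ge0\quad\text{for all }v\in L_b. \tag{7}$$

Moreover, every $v\in L_b^\perp$ can be written as

$$v=\gamma\mathbf 1+E^\top\nu+\mu,\qquad |\mu_k|\le M_0\|v\|(1-b_k). \tag{8}$$

By Cramer's rule, $M_0$ can be chosen independently of $b$ and computed in polynomial time.

If $\delta\le1$, then $f(\zeta)=\zeta^\top T\zeta$ for a symmetric matrix $T$. The MILP is

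$$\min\{\gamma:\ \text{(6)},\ \ T\zeta=\gamma\mathbf 1+E^\top\nu+\mu,\ \ |\mu_k|\le M_1(1-b_k)\text{ for all }k\}. \tag{9}$$

*Proof of Theorem 1.3(a).* Multiplying the equation in (9) by $\zeta^\top$ gives $\gamma=f(\zeta)$. By (7) and (8), a solution of (5) extends to a feasible point of (9), provided that $M_1\ge M_0\|T\|$. Theorem 2.3 gives the value and the recovery statement. □

## 3. A Single-Level MISDP Formulation for Degree Two

For $\delta=2$, the objective in (5) is $f(\zeta)=\sum_{k,l,m}T_{klm}\zeta_k\zeta_l\zeta_m$ for a symmetric tensor $T$. Its KKT conditions are no longer linear. We relax $\zeta\zeta^\top$ to a positive semidefinite matrix $Z$ and use the second-order condition in (7) to keep the relaxation exact.

Define a matrix $T(\zeta)$ and a vector $T^*(Z)$ by

$$T(\zeta)_{lm}=\sum_kT_{klm}\zeta_k,\qquad T^*(Z)_k=\sum_{l,m}T_{klm}Z_{lm}.$$

Then, $\nabla f(\zeta)=3T^*(\zeta\zeta^\top)$, $\nabla^2f(\zeta)=6T(\zeta)$, and $\zeta^\top T^*(Z)=\langle T(\zeta),Z\rangle$. The formulation is

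$$\min\quad\gamma \tag{10a}$$

$$\text{s.t.}\quad\text{(6)},\quad Z\succeq0,\quad Z\mathbf 1=\zeta,\quad EZ=0,\quad \operatorname{diag}(Z)\le b, \tag{10b}$$

$$T^*(Z)=\gamma\mathbf 1+E^\top\nu+\mu, \tag{10c}$$

$$T(\zeta)+R+R^\top\succeq0,\quad R=\mathbf 1c^\top+E^\top U+W, \tag{10d}$$

$$|\mu_k|\le M_2(1-b_k),\quad |W_{kl}|\le M_2(1-b_k)\quad\text{for all }k,l. \tag{10e}$$

The variables $\gamma,\nu,c,U$ are free. There are $n$ binary variables and two matrix inequalities of order $n$.

**Theorem 3.1.** *One can compute $M_2$ in polynomial time such that (10) attains the optimal value of (5). At every feasible point of (10), the vector $\zeta$ is feasible for (5) and $f(\zeta)\le\gamma$.*

*Proof.* Take a feasible point. Feasibility of $\zeta$ follows from (6). Set $\Sigma=Z-\zeta\zeta^\top$. Since $\mathbf 1^\top Z\mathbf 1=1$, the Cauchy–Schwarz inequality gives

$$(v^\top\zeta)^2=(v^\top Z\mathbf 1)^2\le v^\top Zv,$$

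so $\Sigma\succeq0$. We have $E\Sigma=0$ and $\mathbf 1^\top\Sigma=0$. If $b_k=0$, then $Z_{kk}=\zeta_k=0$, so row $k$ of $\Sigma$ vanishes. Hence, the range of $\Sigma$ lies in $L_b$.

Every $v\in L_b$ satisfies $v^\top R=0$, and thus $v^\top T(\zeta)v\ge0$ by (10d). It follows that $\langle T(\zeta),\Sigma\rangle\ge0$. Multiplying (10c) by $\zeta^\top$ yields

$$\gamma=\langle T(\zeta),Z\rangle=f(\zeta)+\langle T(\zeta),\Sigma\rangle\ge f(\zeta).$$

Conversely, let $\zeta$ solve (5), let $b$ indicate its support, and set $Z=\zeta\zeta^\top$. Then, (10b) holds. By (7) and (8), so does (10c), with $\gamma=f(\zeta)$. Let $\Pi$ be the orthogonal projector onto $L_b$, let $\Pi'=I-\Pi$, and set

$$R=-\Pi'\,T(\zeta)\big(\Pi+\tfrac12\Pi'\big).$$

Then, $T(\zeta)+R+R^\top=\Pi\,T(\zeta)\Pi\succeq0$ by (7). The columns of $R$ lie in $L_b^\perp$, so (8) provides $c$, $U$, and $W$. These columns and $T^*(Z)$ have Euclidean norm at most $\sum|T_{klm}|$. Hence, (10e) holds for $M_2=M_0\sum|T_{klm}|$. □

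Theorems 2.3 and 3.1 prove Theorem 1.3(b). The proof of Theorem 3.1 applies to every mixed-binary cubic problem over a polytope.

3.1. **Example: Pricing with Uniform Valuations.** A customer has independent valuations $v_1,\dots,v_{n_y}$ that are uniform on $[0,1]$. At prices $q$, the customer buys a good with the largest surplus if this surplus is positive. The vector of purchase probabilities is the gradient of the concave function

$$\varphi(q)=\mathbb E\min\{0,\,q_1-v_1,\dots,q_{n_y}-v_{n_y}\}.$$

It is the unique response of the type with $Y=\{y\ge0:\mathbf 1^\top y\le1\}$ and $\psi(y)=\sup_q\{\varphi(q)-q^\top y\}$. The probabilities are piecewise polynomial of degree $n_y$ for the hyperplanes $q_j\in\{0,1\}$ and $q_j-q_k\in\{0,\pm1\}$. On the unit cube, their sum is $1-\prod_jq_j$. Thus, the degree equals $n_y$, and one, two, and three goods realize cases (a), (b), and (c).

Take $n_y=2$ and $X=[0,1]^2$. One customer sees the price $x_1$ for both goods, and two customers see the price $x_2$ for both goods. A linear follower values a bundle at $1$ and can buy it for $x_1+x_2$. The pessimistic revenue is

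$$-P(x)=x_1-x_1^3+2(x_2-x_2^3)+\begin{cases}x_1+x_2,&x_1+x_2<1,\\0,&x_1+x_2\ge1.\end{cases}$$

Its supremum $\frac{14}{9}\sqrt{21}-5$ is irrational and not attained. Formulation (10) attains the corresponding cost at $x=(2-\sqrt{7/3},\sqrt{7/3}-1)$, where the bundle buyer is indifferent. Moving toward the witness $\hat x=(\frac14,\frac14)$ gives prices whose revenues approach the supremum.

## 4. Lower Bounds for the Remaining Cases

We show that a type of degree at least three contains one of three local obstructions, and that each obstruction causes $\exists\mathbb R$-hardness. The same obstructions lead to part (d).

4.1. **Three Local Obstructions.** A *gadget* is a finite sum of terms $\pi(p(\cdot),u)$ with affine $p(\cdot)$ and constant $u$. Gadgets with affine arguments can be added to the objective of (1) with nonnegative weights. In the following definitions, $\rho>0$ is rational and may be decreased freely. A *curve* is an analytic semialgebraic function $g:[-\rho,\rho]\to(-1,1)$ with $g''(0)\ne0$.

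- A *segment of degree at least $k$* is an affine map $p(s)$, $|s|\le\rho$, along which $S$ is single-valued and some coordinate $\sigma(s)$ of the response is analytic but not a polynomial of degree less than $k$.

- A *fence* consists of a curve $g$ and two gadgets $G_\pm$ on $[-\rho,\rho]\times[-1,1]$ such that
$$G_\pm(s,v)\ge\max\{0,\pm(g(s)-v)\},\qquad G_\pm(s,v)=0\ \text{ if }\pm(v-g(s))>0.$$

- A *well* consists of a gadget $G$ on $[-\rho,\rho]\times[-1,1]^k$ and an analytic semialgebraic map $\mathbf g:[-\rho,\rho]\to(-1,1)^k$ whose first component is a curve $g$. We require that $\phi(s):=G(s,\mathbf g(s))$ is analytic and that $G(s,v)\ge\phi(0)+1$ whenever $v\ne\mathbf g(s)$.

Thus, a fence penalizes either side of a curve, whereas a well rewards points on it. To prove that a type without obstructions has small degree, we may ignore most lower-dimensional faces.

**Lemma 4.1.** *If a piecewise polynomial map of degree $\delta$ is a selection of $S$ on all full faces, then the type has degree at most $\delta$.*

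*Proof.* Choose $w$ such that $(w,0)$ is parallel to no nonvertical hyperplane of the arrangement. For small $t>0$, the point $p+t(w,0)$ lies in a full face that depends only on the face containing $p$. By Lemma 2.1(i), the polynomial of this full face, evaluated at $p$, belongs to $S(p)$. This defines the required selection. □

We use the following standard facts; see Bochnak et al. (1998). All sets and decompositions below can be defined with real algebraic coefficients.

- (F1) A semialgebraic set is a finite disjoint union of connected analytic semialgebraic submanifolds, on each of which a given semialgebraic map is analytic. If $\mathcal M$ is nonempty and semialgebraic, then $\overline{\mathcal M}\setminus\mathcal M$ has smaller dimension than $\mathcal M$.
- (F2) The singular zeros of a square-free polynomial form a set of codimension at least two. Removing them does not disconnect an open convex set.
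- (F3) A polynomial that vanishes on the zero set of an irreducible real polynomial near a regular zero is divisible by that polynomial.

**Theorem 4.2.** *A type of degree two has a segment of degree at least two. A type of degree at least three has a segment of degree at least three, a fence, or a well. The affine maps and cost vectors involved have real algebraic coefficients, and rational ones if $n_r=0$.*

*Proof.* Let the degree be two. By Lemma 4.1, a piecewise quadratic selection is not affine on some full face. By Lemma 2.1(iii), $S$ is single-valued there. A suitable segment in this face proves the first claim. If $n_r=0$, the face is open and the segment can be chosen rational.

Now suppose that none of the three obstructions exists. We prove by induction on $n_r$ that the degree is at most two. The restriction of the type to a vertical hyperplane with algebraic coefficients is a type with smaller $n_r$ and without obstructions. Hence, $S$ has a piecewise quadratic selection on every such hyperplane. This is the only source of irrational coefficients, since the obstructions constructed below are rational.

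*Step 1: The generic response is quadratic.* By Lemma 2.1(i) and (F1), there is a nonzero square-free polynomial $\Phi$ such that $S(p)=\{y(p)\}$ with analytic $y$ on $\{\Phi\ne0\}$. If a third derivative of $y$ is nonzero somewhere, then a third directional derivative is nonzero at a rational point in a rational direction. This gives a segment of degree at least three. Hence, $y$ is a polynomial of degree at most two on each component of $\{\Phi\ne0\}$.

*Step 2: This polynomial changes only across hyperplanes.* Let $\mathcal A$ be the arrangement given by the real linear factors of $\Phi$. Suppose that two different polynomials occur in one cell of $\mathcal A$. By (F2), the cell contains a regular zero $\bar p$ of $\Phi$ at which some coordinate $y_j$ is given by different polynomials $y^+$ and $y^-$ on the two sides of the hypersurface $\{\Phi=0\}$.

The irreducible factor $\Phi_1$ vanishing at $\bar p$ has degree at least two. By (F3), no open part of the hypersurface near $\bar p$ lies in a hyperplane. Since $\beta:=y^--y^+$ has degree at most two, (F3) also shows that either $\beta$ is a constant multiple of $\Phi_1$, or $\beta\neq0$ on a dense part of the hypersurface near $\bar p$. We move $\bar p$ so that the hypersurface has nonzero curvature in a tangent direction $d_1$ and, in the second case, $\beta(\bar p)\ne0$.

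Let $p(s,v)=\bar p+sd_1+vd_2$ for a sufficiently short transversal vector $d_2$. For small $\rho$, the rectangle $|s|\le\rho$, $|v|\le7$ has two properties:

- It meets $\{\Phi=0\}$ exactly in the graph of a curve $g$, and $g''$ has no zero.
- On each side of this graph, $\beta$ has constant sign and $|\beta|\ge c|v-g(s)|$ for some $c>0$.

Both properties persist if we replace $\bar p,d_1,d_2$ by nearby rational vectors. We label the polynomials so that $y^+$ applies above the graph.

Since $y^\pm$ is at most quadratic in $v$, we have

$$y^\pm(s,v)=3y^\pm(s,v\pm2)-3y^\pm(s,v\pm4)+y^\pm(s,v\pm6).$$

For $|v|\le1$, the three points on the right lie where the response is unique and $y_j=y^\pm$. Hence, all rational multiples of $y^\pm$ are gadgets. Let $\varepsilon_+$ be the sign of $\beta$ below the graph, and let $\varepsilon_-$ be the sign of $-\beta$ above it. For a rational $\Lambda\ge1/c$, the gadgets

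$$G_\pm(s,v)=\Lambda\big[\pi(p(s,v),\varepsilon_\pm e_j)-\varepsilon_\pm y^\pm(s,v)\big]$$

satisfy the conditions of a fence at all points off the graph.

The functions $G_\pm(s,g(s))$ are semialgebraic. After passing to a subinterval and recentering at a rational point, each is analytic and has constant sign. If both are nonnegative, we have a fence. If one is negative, a large multiple of the corresponding gadget is a well. Both are excluded. Thus, on each cell of $\mathcal A$, there is a polynomial map $y^\circ$ of degree at most two that agrees with $y$ wherever $\Phi\ne0$.

*Step 3: The exceptions lie in hyperplanes.* Let $\mathcal E$ be the set of points $p$ in the cells of $\mathcal A$ with $y^\circ(p)\notin S(p)$. It is contained in $\{\Phi=0\}$. Decompose $\mathcal E$ into manifolds as in (F1). For each manifold that lies in a hyperplane, add one such hyperplane to $\mathcal A$.

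Suppose that $\mathcal E$ still meets a cell. Among the manifolds that meet a cell, let $\mathcal M$ have the largest dimension. It is connected and analytic, so no open part of it lies in a hyperplane. By (F1), it has a point in a cell near which $\mathcal E=\mathcal M$.

By Lemma 2.1(i), the set $\{q:(q,r)\in\mathcal E\}$ is open for every $r$, and the points with a unique response are dense in it. By (F1), we can therefore pass to an open part of $\mathcal M$ on which the response $y$ is unique and analytic, and on which $y_j^\circ-y_j$ has a constant nonzero sign for some $j$.

Locally, $\mathcal M$ is the graph of an analytic map over a coordinate subspace, and the first component of this map is not affine. Restrict the map to a rational line on which this component has a nonzero second derivative. Parametrize the line by $s$, and a small rational box in the remaining coordinates by $v\in[-1,1]^k$. This gives an affine map $p(s,v)$ that meets $\mathcal E$ exactly for $v=\mathbf g(s)$, where the first component of $\mathbf g$ is a curve. Let $G=\pi(p(s,v),ce_j)$. Then,

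$$G=cy_j\ \text{ if }v=\mathbf g(s),\qquad G\ge cy_j^\circ\ \text{ otherwise}.$$

If the rational number $c$ has the sign of $y_j^\circ-y_j$ and $|c|$ is large, then $G$ is a well. This is excluded.

Hence, $y^\circ$ is a selection on all cells of $\mathcal A$. On the vertical hyperplanes of $\mathcal A$, we use the selections given by induction. After refining the arrangement, Lemma 4.1 shows that the degree is at most two. □

4.2. **Hardness.** We reduce from two problems with strict inequalities. Their hardness follows by repeated squaring, in the manner of Schaefer and Štefankovič (2017).

**Lemma 4.3.** *The following problems are $\exists\mathbb R$-hard for rational input polynomials.*

*(i) Given $F$ of degree at most four, is $F(z)<0$ for some $z\in[0,1]^n$?*

*(ii) Given $F_1,\dots,F_m$ of degree at most two, is there $z\in[0,1]^n$ with $F_k(z)>0$ for all $k$?*

*Proof.* It is $\exists\mathbb R$-hard to decide whether integer polynomials $c_1,\dots,c_m$ of degree at most two have a common zero in the unit cube. This follows by rescaling the problem ETR-INV of Abrahamsen et al. (2022). Let $C=\sum_kc_k^2$. By Jeronimo et al. (2013, Theorem 1), we can compute a polynomially bounded $J\ge m$ such that the minimum of $C$ on the cube is either zero or at least $2^{-2^J}$. We add variables $v_0,\dots,v_J\in[0,\frac14]$, which can be rescaled to $[0,1]$.

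For (ii), use the inequalities $v_j<v_{j-1}^2$ and $\pm c_k(z)<v_J$. A common zero extends to a solution. Conversely, a solution has $v_J<4^{-2^J}$ and hence $C(z)<2^{-2^J}$.

For (i), use

$$F=C(z)+\sum_{j=1}^J(v_j-v_{j-1}^2)^2-v_J^4 .$$

A common zero with $v_0=\frac14$ and $v_j=v_{j-1}^2$ gives $F<0$. Conversely, $F<0$ implies $v_j\le v_{j-1}^2+v_J^2$ for all $j\ge1$. If $v_J\le v_j$, then $v_J^2\le v_j/4$, so $v_j\le\frac43v_{j-1}^2\le v_{j-1}$. By downward induction, this holds for all $j\ge1$. Therefore, $2v_j\le(2v_{j-1})^2$, and $C(z)<v_J^4\le2^{-2^J}$. □

**Proposition 4.4.** *If the type has a segment of degree at least three, then deciding $V<0$ is $\exists\mathbb R$-hard, even if $P_0=0$.*

*Proof.* The response is unique along the segment. Hence, for affine functions $m$ and $\ell$ with $|\ell|\le\rho$, the product $m(x)\sigma(\ell(x))$ is the cost of one follower, whatever the sign of $m$. After a rational shift, we have $\sigma'''(0)\ne0$ and either $\sigma^{(4)}(0)\ne0$ or $\sigma^{(4)}\equiv0$. Consider the finite differences

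$$A(s)=\pm\big[\sigma(3s)-3\sigma(2s)+3\sigma(s)-\sigma(0)\big],$$

$$B(s)=\Lambda\big[\sigma(4s)-4\sigma(3s)+6\sigma(2s)-4\sigma(s)+\sigma(0)\big].$$

For a suitable sign, a suitable rational $\Lambda$, and a smaller $\rho$, there are constants $\kappa>0$ and $c,c'\ge0$ with

$$|A(s)-\kappa s^3|\le cs^4\le B(s)\le c's^4\qquad\text{for }|s|\le\rho. \tag{11}$$

If $\sigma^{(4)}\equiv0$, this holds with $c=c'=0$.

Let $F$ be as in Lemma 4.3(i). Set $X=\{x=(t,z):0\le z_k\le t\le1\text{ for all }k\}$, and let $F^h(x)=t^4F(z/t)$ be the associated quartic form. The identity

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3$$

gives, in polynomial time, rational linear forms with $F^h=\sum_jm_j\ell_j^3$. We scale them so that $|\ell_j|\le\rho t$ on $X$, and compute a rational $\mu$ with $\sum_j|m_j|\le\mu t$ on $X$. Then,

$$P(x)=\sum_jm_j(x)A(\ell_j(x))+\mu tB(\rho t)$$

defines an instance of (1). By (11),

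$$\kappa F^h(x)\le P(x)\le\kappa F^h(x)+2\mu c'\rho^4t^5 .$$

If $F\ge0$ on the cube, then $V\ge0$. If $F(z)<0$, then $P(t,tz)<0$ for small $t>0$. □

**Proposition 4.5.** *If the type has a fence or a well, then deciding $V<\theta$ is $\exists\mathbb R$-hard.*

*Proof.* Let $g$ be the curve, and let $A(s)=\pm[g(s)-2g(0)+g(-s)]$. For a suitable sign and a smaller $\rho$, there are $\kappa,c>0$ with

$$|A(s)-\kappa s^2|\le cs^4\le\tfrac12\kappa s^2\qquad\text{for }|s|\le\rho .$$

Let $F_1,\dots,F_m$ be as in Lemma 4.3(ii). Write their quadratic homogenizations as $F_k^h(t,z)=\sum_jc_{kj}\ell_j(t,z)^2$, with rational linear forms satisfying $|\ell_j|\le t$ for $0\le z\le t\mathbf 1$. Choose a rational $\Lambda\ge 8c\kappa^{-3}\max_k\sum_j|c_{kj}|$. For any $0<\rho'\le\rho$, consider the system

$$t'>A(t),\qquad \sum_jc_{kj}A(\ell_j(t,z))>\Lambda A(t')\quad(k=1,\dots,m) \tag{12}$$

in the variables $t,t'\in[0,\rho']$ and $0\le z\le t\mathbf 1$.

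This system is solvable if and only if the instance of Lemma 4.3(ii) is. Indeed, a solution has $A(t')\ge\kappa^3t^4/8$. Thus, $F_k^h(t,z)>0$ for all $k$, and in particular $t>0$. Conversely, suppose that $F_k(\bar z)>0$ for all $k$. Set $z=t\bar z$ and $t'=2\kappa t^2$. The sums in (12) are $\kappa t^2F_k(\bar z)+O(t^4)$, while $A(t')=O(t^4)$. Hence, (12) holds for small $t>0$.

After expanding $A$, each inequality of (12) has the form $\ell+\sum_{i\in I}c_ig(s_i)>0$. Here, $\ell$ and the $s_i$ are rational linear forms in $(t,t',z)$, $|s_i|\le\rho'$, and the $c_i$ are nonzero rationals. We use disjoint index sets $I$ for different inequalities. The total number $N'$ of indices does not depend on $\rho'$. Introduce variables $v_i\in[-1,1]$ and $\epsilon\in[0,1]$, and replace each inequality by

$$\ell+\sum_{i\in I}c_iv_i\ge\epsilon. \tag{13}$$

These constraints and the bounds define a polytope $X$ that contains the origin.

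*Fence.* Let $G_i=G_-$ if $c_i>0$ and $G_i=G_+$ if $c_i<0$, and set

$$P=-\epsilon+\sum_i|c_i|\,G_i(s_i,v_i).$$

Each summand is at least $\max\{0,c_i(v_i-g(s_i))\}$. By (13), we get $\ell+\sum_{i\in I}c_ig(s_i)\ge-P$. Hence, $P<0$ implies (12). Conversely, given a solution of (12), choose each $v_i$ close to $g(s_i)$ on the side where $G_i$ vanishes. Then, (13) holds for some $\epsilon>0$, and $P=-\epsilon$. Thus, $V<0$ if and only if (12) is solvable.

*Well.* Let $v_i$ be the first entry of a vector of variables $\mathbf v_i\in[-1,1]^k$. Let the linear follower solve $\min\{\epsilon y:0\le y\le1\}$, with $u_0=1$ and $a=0$. Then, $P_0=1$ if $\epsilon=0$, and $P_0=0$ otherwise. Set

$$P=P_0+\sum_iG(s_i,\mathbf v_i).$$

Choose $\rho'$ of order $1/N'$ such that $|\phi(s)-\phi(0)|\le1/(4N')$ for $|s|\le\rho'$. If (12) is solvable, the choice $\mathbf v_i=\mathbf g(s_i)$ shows that $V\le N'\phi(0)+\frac14$. Otherwise, every point of $X$ has $\epsilon=0$ or $\mathbf v_i\ne\mathbf g(s_i)$ for some $i$, so $V\ge N'\phi(0)+\frac34$. Since $\phi(0)$ is a fixed algebraic number, a rational threshold between these values can be computed in polynomial time. □

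*Proof of Theorem 1.3(c).* Let $\mathbb K$ contain the coefficients from Theorem 4.2. Hardness follows from Propositions 4.4 and 4.5. For membership, note that $V<\theta$ if and only if $P(x)<\theta$ for some $x\in X$. The graph of $\pi$ is a fixed semialgebraic set. By the proof of Theorem 2.3, the epigraph of $P_0$ has an existential description of polynomial size. A generator of $\mathbb K$ is specified by a fixed polynomial and an isolating interval. Together, these give an existential sentence of polynomial size. □

4.3. **Nonexistence of MILP Formulations.** We use Hilbert's irreducibility theorem in the following form (Lang 1983, Chapter 9). If $H(\alpha,V)$ is irreducible over a number field and has positive degree in $V$, then the rational $\alpha$ for which $H(\alpha,\cdot)$ is irreducible of the same degree are dense in $\mathbb R$.

*Proof of Theorem 1.3(d).* Let $\mathbb K$ contain the coefficients from Theorem 4.2. We first find an analytic semialgebraic function $f$ that is not a polynomial of degree at most two and for which

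$$V_\beta(\alpha)=\min_{|s|\le\rho}\ f(s)+\beta s^2-\alpha s$$

is the value of an instance for all rational $\alpha,\beta$. A linear follower with the constraint $y=s$ supplies the term $\beta s^2$. We assume $\rho\le\frac12$ and distinguish the cases of Theorem 4.2.

- For a segment of degree at least two, we take $\sigma(s)$ or $s\sigma(s)$.
- For a fence, we have $\inf_v\{2G_+(s,v)+m(s)v\}=m(s)g(s)$ for $m(s)\in\{1,1+s\}$.
- For a well, we decrease $\rho$ so that $|\phi(s)-\phi(0)|\le\frac12$. Then, $\min_v\{4G(s,v)+m(s)v_1\}=4\phi(s)+m(s)g(s)$ for $m(s)\in\{0,1,s\}$.

Since $\sigma$ and $g$ are not affine, at least one of the listed functions is suitable in each case.

Suppose that one number field contains all values. For large rational $\beta$, the function $f(s)+\beta s^2$ is strongly convex. On an open interval of $\alpha$, the minimizer $s_\beta(\alpha)$ is then the inverse of $s\mapsto f'(s)+2\beta s$, and $V_\beta'=-s_\beta$. The function $V_\beta$ is analytic and algebraic on this interval. By Hilbert's theorem, its minimal polynomial over the field has degree one in $V$. Hence, $V_\beta$ and $s_\beta$ are rational functions.

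Fix such a $\beta$. For $k=1,2$, the rational function $R_k(\alpha)=\alpha+2ks_\beta(\alpha)$ has the rational inverse $\alpha\mapsto\alpha-2ks_{\beta+k}(\alpha)$. It is therefore a Möbius transformation. If $s_\beta$ had a finite complex pole, then $R_1$ and $R_2$ would both be bounded at infinity. This is impossible because $2R_1-R_2=\alpha$. Thus, $s_\beta$ is a polynomial, so $R_1$ and $s_\beta$ are affine. Then, $f'$ is affine, which is a contradiction.

Finally, fixing the integer variables of an optimal MILP solution leaves an LP. Its value lies in the field generated by the coefficients of the MILP. □

4.4. **Examples of Hard Followers.** A follower with a linear objective over the unit disk responds by $-q/\|q\|$ for $q\neq0$. A customer with the budget set $Y(r)=\{y\in[0,1]:ry\le1\}$ and $\psi=0$ buys $1/r$ if $q<0$ and $r>1$. Both types have rational segments of degree at least three. The proof of Proposition 4.4 does not use semialgebraicity. It therefore also gives $\exists\mathbb R$-hardness, with rational data, for the logit response $1/(1+e^{q})$.

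The response can also be affine on every piece and still cause hardness, because the pieces are not polyhedra. Consider a customer who chooses between a metered contract with elastic consumption and a flat contract:

$$Y=\big([0,1]\times\{0\}\big)\cup\{(0,1)\},\qquad\psi(y)=\tfrac12y_1^2-y_1 .$$

For $0<q_1<1$, the response is $(1-q_1,0)$ above the parabola $q_2=-\frac12(1-q_1)^2$ and $(0,1)$ below it. With $q=(\frac12+s,v)$ and $\rho=\frac14$, the gadgets

$$G_+=2\pi(q,e_2),\qquad G_-=2+2\pi(q,-e_2)$$

form a fence and take only the values $0$ and $2$. The constant $2$ is the cost of a follower with fixed parameters.

In the proof of Proposition 4.5, we now use the objective $P_0+\sum_iG_i(s_i,v_i)$, with $P_0$ as in the case of a well. Then, $V=0$ if (12) is solvable, and $V\ge1$ otherwise. For this follower, it is thus $\exists\mathbb R$-hard even to approximate the pessimistic infimum within an absolute error below $\frac12$.
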